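# When Does Standardization Hide the Causal Order? Minimax Rates for Chains with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardizing a linear structural causal model (SCM) does not always hide its edge directions. Ormaniec et al. (2025) prove that forests remain almost identifiable from the population distribution if every weight exceeds 1 in magnitude. We determine how far this phenomenon extends when the Markov equivalence class is known, the noise is Gaussian with equal variances, and the weights are i.i.d. from a known symmetric density satisfying mild regularity conditions. On a collider-free chain of $d$ variables, with any fixed number $n\ge3$ of samples, the minimax expected number of misoriented edges falls into three regimes. It is $\Theta(d)$ if the squared weights are beta prime with parameters $a\le b$, as for standard Cauchy weights. It is $\Theta(\sqrt d)$ for every other law that is invariant under $w\mapsto1/w$. It is $O(1)$ for all remaining laws, including every law with uniformly distributed magnitudes. On collider-free trees of arbitrary shape, three samples suffice to orient all but a vanishing fraction of the edges if and only if the law lies outside the first family.

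## 1 Introduction

Benchmarks for causal discovery typically draw the weights of an SCM independently from one distribution, simulate data, and rescale each variable to unit variance. Rescaling prevents algorithms from sorting the variables by variance (Reisach et al., 2021), but the correlations can still reveal the causal order (Reisach et al., 2023).

Ormaniec et al. (2025) make this precise for forests. If all weights satisfy $|w|>1$, the population correlations orient all but one edge in each undirected component of the Markov equivalence class (MEC). Their internally-standardized SCMs (iSCMs) are, in the linear Gaussian case on forests, not identifiable beyond the MEC. The condition $|w|>1$ excludes both $\mathrm{Unif}_\pm[0.5,2]$ and $\mathrm{Unif}_\pm[0.3,0.8]$, two of the laws in their experiments, and their Appendix F.1 suggests that it may matter beyond the proof. This leaves open which weight laws reveal the order, and how much data is needed to see it.

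In this work, we answer both questions for i.i.d. weights from a known regular law (Assumption W) and Gaussian noise of equal variances. The table gives the minimax expected number of misoriented edges on a chain of $d$ variables, for fixed $n\ge 3$.

| Weight law | Examples | Errors |
|---|---|---|
| Generic | Any $\mathrm{Unif}_\pm[\alpha,\beta]$; centered Gaussian | $O(1)$ |
| Balanced | Log-uniform magnitudes on $[0.5,2]$; standard log-normal magnitudes | $\Theta(\sqrt d)$ |
| Reversible | Standard Cauchy; Student $t_k/\sqrt k$ with $k\ge1$ | $\Theta(d)$ |

Large weights are therefore not needed, and three samples can replace the population distribution. The improvement stops at an explicit two-parameter family. For these laws, an ordinary standardized chain forces linearly many errors, as an iSCM does, even if its correlation matrix is known exactly. The same family is the only obstruction to $o(d)$ errors on general trees.

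## 2 Background and Related Work

**Artifacts of synthetic data.** Andrews and Kummerfeld (2024), Ormaniec et al. (2025) and Herman et al. (2025) change the generative process to reduce sortability. Reisach et al. (2026) study an artifact of the random graph, the number of nodes reachable by open paths. This number is constant on a collider-free tree, so it does not help in our setting.

**Identifiability.** Equal noise variances identify an unstandardized linear Gaussian SCM (Peters and Bühlmann, 2014). For standardized SCMs, the closest result we know is Theorem 3 of Ormaniec et al. (2025), described above. It allows arbitrary fixed weights with $|w|>1$, so our results for random weights do not subsume it. That a prior on mechanisms can separate Markov equivalent graphs is a familiar idea (Janzing et al., 2010; Dhir et al., 2024), and Geiger and Heckerman (2002) characterize priors on unstandardized Gaussian models that do not. We are not aware of earlier minimax rates for orienting standardized SCMs from a bounded number of samples.

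**Time reversal.** Peters et al. (2009) use irreversibility to orient time series. The process relevant here is the recursion $t\mapsto A(1+t)$ with random $A$. Its beta prime stationary laws appear in Chamayou and Letac (1991). In other coordinates, Piccioni and Wesołowski (2024) record its reversibility for beta prime $A$ with $a<b$. The converse is essentially the beta characterization of Seshadri and Wesołowski (2003), a relative of the Dirichlet characterization of Darroch and Ratcliff (1971). We do not claim these algebraic facts as new. We show that irreversibility survives in three-sample correlations, and we derive the resulting upper and lower bounds. Our use of ladder epochs follows the treatment of critical affine recursions by Babillot et al. (1997).

## 3 Standardized SCMs with Random Weights

### 3.1 Definition

Let $\mathcal T$ be an undirected tree on $d$ vertices, and let $\mathcal T_r$ be its orientation away from a root $r$. These $d$ DAGs form one MEC. The SCM on $\mathcal T_r$ is

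$$x_r:=\varepsilon_r,\qquad x_j:=w_jx_{\mathrm{pa}(j)}+\varepsilon_j,\qquad x^s_j:=x_j/\sqrt{\operatorname{Var}[x_j]},$$

with independent $\varepsilon_j\sim\mathcal N(0,1)$. Any other common noise variance gives the same $\mathbf x^s$. Variances and correlations are conditional on the weights, which are drawn once, i.i.d. from a law $\mu$.

**Assumption W.** The law $\mu$ is symmetric about $0$, has a density that is bounded away from zero on some interval, and satisfies $\mathbb E\log^2|w|<\infty$.

An estimator, possibly randomized, knows $\mathcal T$ and $\mu$. It observes $n$ independent samples of $\mathbf x^s$ and outputs an orientation of $\mathcal T$. For $n=\infty$, it observes the correlation matrix. We study

$$\operatorname{Err}_n(\mathcal T):=\inf_{\text{estimators}}\ \max_r\ \mathbb E_r[\text{number of misoriented edges}],$$

where the expectation includes the weights. In the MEC of any forest, an undirected component with at least one edge is a collider-free tree with no incoming edges (Ormaniec et al., 2025, proof of Theorem 3). Our upper bounds thus apply to each such component.

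Write $A=w^2$. The beta prime law $\beta'(a,b)$ has density proportional to $u^{a-1}(1+u)^{-a-b}$ on $(0,\infty)$. We call $\mu$

- **reversible** if $A\sim\beta'(a,b)$ for some $0<a\le b$;
- **balanced** if it is not reversible and $\log A$ is symmetric about $0$;
- **generic** otherwise.

### 3.2 Implied Markov Chains

For an edge $e$, let $\rho_e$ be the correlation of its endpoints, and let $\hat\rho_e$ be their Pearson correlation in the first three samples. Define

$$t_e:=\frac{\rho_e^2}{1-\rho_e^2},\qquad v_e:=1+t_e,\qquad y_e:=\frac{|\hat\rho_e|}{\sqrt{1-\hat\rho_e^2}}.$$

**Lemma 1 (Correlations along a directed path).** *Consider a path $0\to1\to\cdots$ from the root, and index each edge by its head. Then $\operatorname{Var}[x_i]=v_i$ and*

$$t_i=A_i(1+t_{i-1}),\qquad t_0=0.\tag{1}$$

*The signs of the $\rho_e$ are independent fair coins, independent of $(t_e)$. Given $(\rho_e)$, the law of the data does not depend on the root. Moreover,*

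$$V_i=(|w_i|R_{i-1}+\xi_i,\ \eta_i),\qquad R_i=\|V_i\|,\qquad y_i=|V_{i,1}/V_{i,2}|,\tag{2}$$

*where $R_0\sim\chi_2$, the $\xi_i,\eta_i$ are standard Gaussian, and these variables and the weights are mutually independent.*

## 4 Analysis

We first identify the laws that hide the direction of (1). We then describe an estimator for all other laws and give the rates. Assumption W holds throughout, and constants may depend on $\mu$ and on a finite $n$. Proofs are given in Appendix A.

### 4.1 Weights That Hide the Causal Order

If $A\sim\beta'(a,b)$, the transition density of (1) is

$$p(t,t')=\mathrm B(a,b)^{-1}\,t'^{\,a-1}(1+t)^b(1+t+t')^{-a-b}.\tag{3}$$

The only factor that couples $t$ and $t'$ is symmetric. As a result, evidence about the direction cancels along the chain.

**Proposition 2 (Likelihood of the root).** *Let $A\sim\beta'(a,b)$, and let $\mathcal T$ be a chain. As a function of an interior root $r$, the likelihood of the correlation matrix is proportional to*

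$$\lambda_r:=\big(1-\operatorname{Corr}[x_{r-1},x_{r+1}]^2\big)^{a+b}.$$

When $a\le b$, distant vertices with comparable $\lambda_r$ keep appearing, and the root cannot be located.

The next lemma gives a converse that applies to three samples. Let $\nu$ be an invariant measure of (1), possibly infinite. Let $Q_\nu$ be the measure induced on $(y_1,y_2)$ by distributing $t_0$ according to $\nu$ and starting the path from $x_0\sim\mathcal N(0,1+t_0)$.

**Lemma 3 (Three samples detect irreversibility).** *Suppose $0<\int(1+t)^{-1}\nu(dt)<\infty$. Then $Q_\nu$ is finite on compact subsets of $(0,\infty)^2$. If $Q_\nu$ is invariant under exchanging its coordinates, then $A$ is beta prime.*

### 4.2 A Sorting Criterion from Three Samples

Let $g:(0,\infty)^2\to[-1,1]$ satisfy $g(y,y')=-g(y',y)$. If $e_1,\dots,e_k$ is the path from $u$ to $u'$ in $\mathcal T$, put

$$G(u,u'):=\sum_{i=1}^{k-1}g(y_{e_i},y_{e_{i+1}}).$$

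Fix any vertex $o$, and orient all edges away from

$$\hat r\in\arg\min_uG(o,u).\tag{4}$$

This takes $O(d)$ evaluations of $g$. It is unaffected by shifting or rescaling the variables, so it also applies to empirically standardized data. The function $g$ depends only on $\mu$. If $\mathbb E\log|w|>0$, as for $\mathrm{Unif}_\pm[0.5,2]$, one can take $g(y,y')=\sin(\theta\log(y'/y))$ with a small $\theta>0$. In general, we also use an existence argument based on Lemma 3.

### 4.3 Minimax Rates

**Theorem 4 (Three regimes on chains).** *Let $\mu$ satisfy Assumption W, fix $3\le n<\infty$, and let $\mathcal C_d$ be the chain on $d$ vertices. As $d\to\infty$,*

$$\operatorname{Err}_n(\mathcal C_d)=\begin{cases}O(1)&\text{if $\mu$ is generic},\\ \Theta(\sqrt d)&\text{if $\mu$ is balanced},\\ \Theta(d)&\text{if $\mu$ is reversible}.\end{cases}$$

*The upper bounds are attained by (4) for a suitable $g$. The first and third cases also hold for $n=\infty$.*

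The middle regime has a simple explanation. While $t$ is large, $\log t$ behaves like a random walk with increments $\log A$. For a balanced law, its excursions look alike in both directions. An excursion leaving the root has length of order $d$ with probability of order $d^{-1/2}$, and its two ends are then confused.

**Theorem 5 (General trees).** *Let $\mu$ satisfy Assumption W, fix $3\le n\le\infty$, and let $\operatorname{Err}_n^*(d)$ be the maximum of $\operatorname{Err}_n(\mathcal T)$ over trees with at most $d$ vertices.*

1. *If $\mu$ is generic, then $\operatorname{Err}_n^*(d)=O(\log d)$.*
2. *If $\mu$ is balanced, then $\operatorname{Err}_n^*(d)=O((d\log d)^{2/3})$.*
3. *If $\mathbb E w^2<1$ and $n<\infty$, then $\operatorname{Err}_n^*(d)=\Omega(\log d)$.*

*Together with Theorem 4, this shows that $\operatorname{Err}_n^*(d)=o(d)$ if and only if $\mu$ is not reversible.*

For example, $\mathrm{Unif}_\pm[0.3,0.8]$ has worst-case rate $\Theta(\log d)$ for finite $n$.

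Under empirical standardization, three samples are also necessary. With two, every standardized column is a fixed vector up to sign. Flipping $\varepsilon_j$ and all weights incident to $j$ changes only the sign of $x_j$, so these signs are independent fair coins for every root.

## 5 Conclusions

The following conclusions concern Gaussian noise of equal variances and a known weight law satisfying Assumption W.

**Small weights do not hide the causal order of a large tree.** For every law with uniform magnitudes, three samples leave $O(\log d)$ expected errors on trees and $O(1)$ on chains. We have not quantified the constants, which may be large for weak edges.

**The shape of the weight law matters beyond its support.** Uniform and log-uniform magnitudes on $[0.5,2]$ give $O(1)$ and $\Theta(\sqrt d)$ errors on chains at fixed sample size.

**Reversible laws are the only obstruction to a vanishing error fraction on trees.** The obstruction is proved on chains, so it does not make these laws a substitute for iSCMs on general graphs. Unequal noise variances and the exact worst-case tree rate for balanced laws remain open.

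## A Proofs

### A.1 Definitions and Standard Facts

Positive constants $c,C$ may change between occurrences. Put $S_0=0$ and $S_i=\sum_{j\le i}\log A_j$. Iterating $v_i=1+A_iv_{i-1}$ gives

$$v_i=e^{S_i}\Big(v_0+\sum_{j=1}^ie^{-S_j}\Big).\tag{5}$$

Let $\tau$ be the first $k$ with $S_k<0$. If $\log A$ is symmetric, Assumption W makes $S$ a centered nonlattice walk with finite variance. We then have, for $k\ge1$ and $x,z\ge0$,

$$\mathbb P(\tau>k)\ge ck^{-1/2},\qquad \mathbb P\big(\min_{j\le k}S_j\ge-x\big)\le C(1+x)k^{-1/2},\tag{6}$$

$$\mathbb P\big(\min_{j\le k}S_j\ge-x,\ x+S_k\le z\big)\le C(1+x)(1+z)^2k^{-3/2}.\tag{7}$$

See Kozlov (1976) for (6), and Aïdékon and Shi (2014, Lemma 2.2) for (7). Also, $\mathbb P(0\le S_k\le1)\ge ck^{-1/2}$ for large $k$ (Stone, 1965). Summing (7) over unit intervals gives, for each $s>0$,

$$\mathbb E[(1+S_k)e^{-sS_k};\tau>k]\le C_s(k+1)^{-3/2}.\tag{8}$$

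By the chain rule, two centered Gaussian Markov chains with unit variances and edge correlations $\rho_e,\rho'_e$ have divergence

$$\mathrm{KL}=\frac12\sum_e\Big[\log\frac{v_e}{v'_e}+\frac{v'_e}{v_e}-1+v'_e(\rho_e-\rho'_e)^2\Big].\tag{9}$$

The *overlap* of two measures is the mass of their minimum. It is jointly concave, and for probability measures it is at least $\frac12e^{-\mathrm{KL}}$ (the Bretagnolle–Huber inequality).

The DAGs $\mathcal T_r$ and $\mathcal T_{r'}$ differ in exactly $\operatorname{dist}(r,r')$ edges. Splitting a path at a vertex changes $G$ by at most 1, and reversing it changes the sign of $G$. Splitting at the median of $o,r,u$ therefore gives $|G(o,u)-G(o,r)-G(r,u)|\le3$. Hence

$$G(r,\hat r)\le3.\tag{10}$$

For $u$ at depth $k$, the variable $G(r,u)$ is distributed as $G_k:=\sum_{i=1}^{k-1}g(y_i,y_{i+1})$.

### A.2 Proofs of Lemma 1, Proposition 2 and Lemma 3

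**Proof of Lemma 1.** We have $\operatorname{Var}[x_i]=1+A_i\operatorname{Var}[x_{i-1}]$ and $\rho_i=w_i(\operatorname{Var}[x_{i-1}]/\operatorname{Var}[x_i])^{1/2}$. These give (1), and symmetry of $\mu$ gives the claim on signs. Every correlation is the product of the edge correlations along the connecting path, whatever the root.

Project the three samples of $x_i$ onto the plane orthogonal to $(1,1,1)$. This gives $X_i=w_iX_{i-1}+\mathcal N(0,I_2)$, and $\hat\rho_i$ is the cosine of the angle between $X_{i-1}$ and $X_i$. Writing $X_i$ in an orthonormal frame whose first axis points along $w_iX_{i-1}$ gives (2). ∎

**Proof of Proposition 2.** Label the vertices $0,\dots,m$, let edge $i$ join $i-1$ and $i$, and put $s=a+b$. Under root $r$, the density of $(t_1,\dots,t_m)$ is

$$p(0,t_r)\,p(0,t_{r+1})\prod_{i=1}^{r-1}p(t_{i+1},t_i)\prod_{i=r+1}^{m-1}p(t_i,t_{i+1}).$$

By (3), this equals $\mathrm B(a,b)^{-m}$ times

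$$\prod_{i=1}^mt_i^{a-1}\prod_{i=2}^{m-1}(1+t_i)^b\prod_{i=1}^{m-1}(1+t_i+t_{i+1})^{-s}\cdot\left(\frac{1+t_r+t_{r+1}}{(1+t_r)(1+t_{r+1})}\right)^s.$$

Only the last factor depends on $r$, and it equals $(1-\rho_r^2\rho_{r+1}^2)^s=\lambda_r$. ∎

**Proof of Lemma 3.** *From samples to moments.* Condition on $t_0$ and the weights, and put $Z_i=X_i/\sqrt{v_i}$. Given $Z_1$, the vectors $Z_0,Z_2$ are independent and proportional to $\pm\sqrt{t_1}Z_1+\mathcal N(0,I_2)$ and $\pm\sqrt{t_2}Z_1+\mathcal N(0,I_2)$. By the Poisson representation of the noncentral chi-square law, $\hat\rho_i^2$ is $\mathrm{Beta}(J_i+\frac12,\frac12)$ given $J_i\sim\mathrm{Poisson}(t_i\|Z_1\|^2/2)$. Since $\|Z_1\|^2/2$ is standard exponential,

$$\mathbb P(J_1=j,J_2=k\mid t_1,t_2)=\binom{j+k}{j}\frac{\kappa_1^j\kappa_2^k}{1+t_1+t_2},\qquad\kappa_i:=\frac{t_i}{1+t_1+t_2}.$$

Now $1+t_1+t_2=(1+t_1)(1+A_2)$, and $t_1$ is distributed according to $\nu$. Let $\tilde{\mathbb E}$ integrate $(t_1,A_2)$ against the product probability measure proportional to $(1+t)^{-1}\nu(dt)\otimes(1+u)^{-1}\mathbb P(A\in du)$. Then $(\hat\rho_1^2,\hat\rho_2^2)$ has density proportional to

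$$\sum_{j,k\ge0}\binom{j+k}{j}\tilde{\mathbb E}[\kappa_1^j\kappa_2^k]\,\frac{z_1^{j-1/2}(1-z_1)^{-1/2}}{\mathrm B(j+\frac12,\frac12)}\,\frac{z_2^{k-1/2}(1-z_2)^{-1/2}}{\mathrm B(k+\frac12,\frac12)}.$$

Since $\binom{j+k}{j}\kappa_1^j\kappa_2^k\le1$, the series converges locally uniformly on $(0,1)^2$. This proves local finiteness. If $Q_\nu$ is symmetric, uniqueness of power series gives

$$\tilde{\mathbb E}[\kappa_1^j\kappa_2^k]=\tilde{\mathbb E}[\kappa_1^k\kappa_2^j]\quad\text{for all }j,k.\tag{11}$$

*From moments to the beta law.* Put $B=A_2/(1+A_2)$ and $Y=t_1/(1+t_1)$. Under $\tilde{\mathbb E}$, they are independent and lie in $(0,1)$, and $(\kappa_1,\kappa_2)=(Y(1-B),B)$. Let $m_j=\tilde{\mathbb E}B^j$ and $\alpha_j=\tilde{\mathbb E}(1-B)^j$. Equation (11) with $k=0$ gives $\tilde{\mathbb E}Y^j=m_j/\alpha_j$. With $k=1$, it then gives

$$\frac{m_1}{1-m_1}\Big(1-\frac{m_{j+1}}{m_j}\Big)=1-\frac{\alpha_{j+1}}{\alpha_j}.$$

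After expanding $\alpha_{j+1}$, this is a linear equation for $m_{j+1}$ in terms of lower moments. Its coefficient is $(-\tilde{\mathbb E}Y+(-1)^{j+1}\tilde{\mathbb E}Y^j)/m_j$, which is nonzero for $j\ge2$. Thus $m_1,m_2$ determine the law of $B$.

We have $m_1^2<m_2<m_1$, and $m_1<\frac12$ because $\tilde{\mathbb E}Y<1$. Hence some $\mathrm{Beta}(a,b')$ with $a<b'$ has these two moments. The first two coordinates of a $\mathrm{Dirichlet}(a,a,b'-a)$ vector satisfy (11) and have the form $(Y(1-B),B)$ with independent $Y,B$ and $B\sim\mathrm{Beta}(a,b')$. So $B$ has this law under $\tilde{\mathbb E}$. Removing the factor $(1+u)^{-1}$ gives $A\sim\beta'(a,b'-1)$, where integrability forces $b'>1$. ∎

Consequently, if $\nu$ is as in Lemma 3 and $A$ is not beta prime, there is a continuous, compactly supported, antisymmetric $g_0$ with

$$|g_0|\le1,\qquad\int g_0\,dQ_\nu>0.\tag{12}$$

### A.3 Upper Bounds for Generic Laws

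Extend the chain $R$ to $[0,\infty]$ by making $\infty$ absorbing. By bounded convergence, its kernel $P$ preserves continuous functions.

**Invariant laws.** Suppose $\pi$ is an invariant probability on $[0,\infty)$, and start from $\|X_0\|\sim\pi$. Given $X_0$ and the weights, $X_i$ is an isotropic Gaussian whose variance is distributed as $D_i=\sum_{j=0}^{i-1}e^{S_j}$. Therefore

$$\pi([0,M])\le\mathbb E\min\{1,M^2/(2D_i)\}.$$

Letting $i\to\infty$ and then $M\to\infty$ shows that $D_\infty<\infty$ almost surely. In particular $e^{S_i}\to0$, so the contribution of $X_0$ vanishes, and $\pi$ is the law of $\sqrt{D_\infty}\,\chi_2$. Thus $\pi$ is unique. The law $\nu$ of $D_\infty-1$ is invariant for (1), and $(y_1,y_2)\sim Q_\nu$ under $\pi$.

Here $A$ is not beta prime: $a\le b$ is excluded by genericity, and $a>b$ would give $\mathbb E\log A>0$ and $D_\infty=\infty$. So (12) applies whenever $\pi$ exists.

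**Choice of $g$.** As $R_0\to\infty$, equation (2) gives $y_2/y_1\to|w_2\eta_1/\eta_2|$. The characteristic function of $\log|\eta_1/\eta_2|$ is a hyperbolic secant, hence real and positive. So the limiting mean of $g_\infty(y_1,y_2):=\sin(\theta\log(y_2/y_1))$ is a positive multiple of $\mathbb E\sin(\theta\log|w|)$. As $\log|w|$ is not symmetric, we can choose $\theta$ to make it positive.

If $\pi$ does not exist, take $g=g_\infty$. Otherwise, take $g=(g_\infty+Kg_0)/(1+K)$ with $K$ large. The function $\Gamma(R)=\mathbb E[g(y_1,y_2)\mid R_0=R]$ extends continuously to $[0,\infty]$. It satisfies $\Gamma(\infty)>0$ because $g_0$ has compact support, and $\int\Gamma\,d\pi>0$ if $\pi$ exists. Hence $\Gamma$ has positive mean under every invariant probability on $[0,\infty]$.

**Concentration.** There is an $L$ with $\sum_{i=0}^{L-1}P^i\Gamma\ge3$ everywhere. Otherwise, choose a violating point $z_L$ for each $L$. A weak limit point of $L^{-1}\sum_{i<L}P^i(z_L,\cdot)$ would be invariant and give $\Gamma$ nonpositive mean.

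Divide the edges into blocks of $L$. The $L-1$ terms of $G_k$ internal to a block have total conditional mean at least 2, given the earlier blocks. Each term linking two blocks is at least $-1$. Azuma's inequality gives

$$\mathbb P(G_k\le3)\le Ce^{-ck}.$$

By (10), the expected error on a chain is at most $\sum_k2kCe^{-ck}=O(1)$. On any tree, $\mathbb P(\operatorname{dist}(r,\hat r)\ge k)\le\min\{1,Cde^{-ck}\}$, which sums to $O(\log d)$. For $n=\infty$, the estimator can simulate its three samples. ∎

### A.4 Upper Bounds for Balanced Laws

**Choice of $g$.** By (5) and (8), $v_0\mapsto v_\tau$ is a random affine map with mean slope $\mathbb Ee^{S_\tau}<1$ and integrable intercept. It therefore has a stationary law. Draw $v_0$ from this law and put $\nu=\mathbb E\sum_{i<\tau}\delta_{t_i}$. This measure is invariant for (1), since $t_\tau$ and $t_0$ have the same law. Also,

$$\int(1+t)^{-1}d\nu\le\mathbb E\sum_{i<\tau}e^{-S_i}<\infty.$$

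A beta prime law with symmetric logarithm has $a=b$ and is reversible, so (12) applies. Take $g=g_0$, supported in $(0,K]^2$.

**Regeneration.** Write $\mathbb E_R$ for the chain (2) started at $R_0=R$. Iterating $R_i\le|w_i|R_{i-1}+\|(\xi_i,\eta_i)\|$ and using (8) gives $\mathbb E_RR_\tau\le\gamma R+C_0$, where $\gamma=\mathbb Ee^{S_\tau/2}<1$. Choose $M$ such that $\gamma R+C_0\le R-1$ for $R\ge M$.

If $|w_i|R_{i-1}\le M$, the conditional law of $V_i$ dominates $q\,\mathcal N(0,I_2/2)$, where $q=e^{-M^2}/2$. In this case we draw $V_i$ afresh from $\mathcal N(0,I_2/2)$ with probability $q$, and from the residual law otherwise. We call a fresh draw a *regeneration*. Let $\ell\ge1$ be the first regeneration time, and put

$$N=\sum_{1\le i<\ell}\mathbf 1\{y_i\le K\},\qquad N^*=\sum_{1\le i<\ell}(1+R_i)\mathbf 1\{y_i\le K\}.$$

We claim that, for all $R$ and all integers $k\ge1$,

$$\mathbb E_R[\ell\wedge k]\le C(1+R)\sqrt k,\qquad\mathbb E_RN^*\le C,\qquad\mathbb E_R[(\ell\wedge k)N]\le C(1+R)\sqrt k.\tag{13}$$

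*First bound.* Cut the path into blocks at the successive strict minima of $S$. From $R\le M$, the first step regenerates with probability at least $q/2$. With $\Phi(R)=R+2(C_0+1)/q$, we thus have $\mathbb E_R[\Phi(R_\tau);\ell>\tau]\le\Phi(R)-1$ for all $R$. The expected number of blocks up to and including the first regeneration is therefore at most $\Phi(R)$. Wald's identity and (6) give $\mathbb E_R[\ell\wedge k]\le\Phi(R)\,\mathbb E[\tau\wedge k]\le C(1+R)\sqrt k$.

*Second bound.* Let $\varphi(R)=1/(1+R)$ and $H=|w_1|R$. On $\{y_1\le K\}$, we have $H\le|\xi_1|+K|\eta_1|$ and $R_1\le\sqrt{1+K^2}\,|\eta_1|$. Hence

$$\mathbb E_R[(1+R_1);y_1\le K]\le C\,\mathbb E(1+H)^{-1}\le C\,P\varphi(R).$$

By Fatou's lemma, $\liminf_{R\to\infty}P\varphi(R)/\varphi(R)\ge\mathbb E|w|^{-1}=\mathbb E\cosh(\log|w|)>1$. So there are $\delta\in(0,1)$ and $M'$ with

$$\delta P\varphi\le P\varphi-\varphi+\mathbf 1_{[0,M']}.$$

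Sum this over $R_i$ for $i<\ell\wedge k$ and take expectations. The differences telescope to at most 1. The expected number of visits to $[0,M']$ before $\ell$ is bounded, because each is followed by a regeneration within two steps with probability at least $c$. Letting $k\to\infty$ gives $\mathbb E_RN^*\le C\,\mathbb E_R\sum_{i<\ell}P\varphi(R_i)\le C$.

*Third bound.* For each $i$ counted by $N$, use $\ell\wedge k\le(i\wedge k)+((\ell-i)\wedge k)$. By the Markov property, the first terms contribute at most $\sum_{j=0}^{k-1}\mathbb P_R(\ell>j)\sup_{R'}\mathbb E_{R'}N$. The second terms contribute at most $C\sqrt k\,\mathbb E_RN^*$. This proves (13).

Since $\sup_R\mathbb E_RN<\infty$, Markov's inequality and the strong Markov property also show that $N$ has an exponential tail, uniformly in $R$.

**Drift over cycles.** Let $T_0=0$, and let $T_1<T_2<\cdots$ be the regeneration times. The cycles $(V_i)_{T_j\le i<T_{j+1}}$ are independent, and identically distributed for $j\ge1$. Write $\ell_j,N_j$ for their lengths and counts. Let $U_j$ be the sum of $g(y_i,y_{i+1})$ over the indices $i\ge1$ in cycle $j$. The absolute values of these terms sum to at most $N_j+1$.

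A Markov chain that regenerates almost surely from every state has a unique $\sigma$-finite invariant measure up to scale, namely the expected occupation measure of a cycle (Asmussen, 2003, Section VII.3). The measure of $V_1$ induced by $\nu$ is invariant. It is finite on bounded sets because $\mathbb P(\sqrt v\chi_2\le z)\le z^2/(2v)$. Therefore $\mathbb EU_1$ is a positive multiple of $\int g\,dQ_\nu>0$.

For $j\ge1$, the $U_j$ with even indices are i.i.d., as are those with odd indices. Put

$$W_j:=\inf_{k\ge T_j}G_k\ \ge\ \inf_{m\ge j}(U_0+\dots+U_{m-1}-N_m-1).$$

Chernoff's bound and a union bound over $m$ give a constant $c_1>0$ with

$$\mathbb P(W_j\le2c_1j)\le Ce^{-cj}.\tag{14}$$

**Chains.** Define $W'_j$ like $W_j$, but delete every term that involves a value $y_i$ from cycle $j$. Then $W'_j$ is independent of cycle $j$, and $|W'_j-W_j|\le N_j+2$. By (14), $\mathbb P(W'_j\le c_1j)\le Ce^{-cj}$.

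Let $k^*=\sup\{k:G_k\le3\}$. If $k^*\ge T_j$, then $W'_j\le c_1j$ or $N_j\ge c_1j-5$. Using (13),

$$\mathbb E[k^*\wedge d]\le\sum_{j\ge0}\Big(Ce^{-cj}\,\mathbb E[\ell_j\wedge d]+\mathbb E[\ell_j\wedge d;\ N_j\ge c_1j-5]\Big)\le C\sqrt d.$$

Applying this on both sides of the root and using (10) proves the $O(\sqrt d)$ bound.

**Trees.** Perform the regeneration construction on every edge, and take $j=\lceil C_1\log d\rceil$ with $C_1$ large. By (14), except with probability $C/d$, no vertex $u$ whose path from $r$ contains at least $j$ regenerations has $G(r,u)\le3$.

At most $d/k$ vertices at depth $k$ have a descendant at depth $2k$. The path to any one of them has fewer than $j$ regenerations with probability at most $\mathbb E[T_j\wedge k]/k\le Cj/\sqrt k$. Thus

$$\mathbb P(\operatorname{dist}(r,\hat r)\ge2k)\le C/d+\min\{1,\ Ck^{-3/2}d\log d\}.$$

Summing over $k\le d$ gives $O((d\log d)^{2/3})$. ∎

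### A.5 Lower Bound for Reversible Laws

It suffices to treat $n=\infty$. Put $s=a+b$ and $u_k=\mathbb Ev_k^{-s}$, where $v_0=1$. By (5), $v_k$ is distributed as $\sum_{j=0}^ke^{S_j}$.

If $a<b$, then $\mathbb E\log A<0$. The series converges, so $u_k\asymp1$.

If $a=b$, the walk is symmetric, and we may replace $S$ by $-S$. By (6), $u_k\le\mathbb Ee^{s\min_{j\le k}S_j}\le Ck^{-1/2}$. By (6), (8) and the Markov property,

$$\mathbb E\Big[\sum_{j=0}^ke^{-S_j};\tau>k\Big]\le C\sum_{j=0}^k(j+1)^{-3/2}(k-j+1)^{-1/2}\le C\,\mathbb P(\tau>k).$$

Jensen's inequality, conditional on $\tau>k$, now gives $u_k\ge ck^{-1/2}$.

Let $m=d-1$ and $U=\sum_{k=0}^du_k$. In both cases, $\sum_{m/4\le k<m/2}u_k\ge cU$ for large $d$.

Draw $r$ uniformly from the interior vertices, and draw $r'$ from the posterior. By Proposition 2, the posterior is $\lambda_j/\Lambda$, where $\Lambda=\sum_j\lambda_j$. An estimator has the same expected loss against $r$ and $r'$, so its Bayes risk is at least $\frac12\mathbb E|r-r'|$.

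Fix $r$, with $r\le m/2$ by symmetry, and let $v_k$ be the variance of $x_{r+k}$. For interior vertices $r+k$ with $k\ge1$,

$$v_k^{-s}\le\lambda_{r+k}\le2^s(v_k^{-s}+v_{k+1}^{-s}).$$

The same holds to the left, so $\mathbb E_r\Lambda\le CU$. Let $\Lambda'=\sum_{m/4\le k<m/2}v_k^{-s}$. The recursion is increasing in its initial value, so $\mathbb E[v_j^{-s}v_k^{-s}]\le u_ju_{k-j}$ for $j\le k$. Thus $\mathbb E\Lambda'\ge cU$ and $\mathbb E\Lambda'^2\le2U^2$.

The Paley–Zygmund inequality for $\Lambda'$ and Markov's inequality for $\Lambda$ show that $\Lambda'/\Lambda\ge c$ with probability at least $c$. Hence $\mathbb P(|r-r'|\ge m/4)\ge c$, and the risk is $\Omega(d)$. The upper bound $d-1$ is trivial. ∎

### A.6 Lower Bound for Balanced Laws

We reverse a long excursion of $S$ and adjust a bounded number of edges at its ends. Let $\mathcal E_k$ be the event

$$\tau>k,\qquad S_k\le1,\qquad\sum_{j=0}^k(1+\min\{j,k-j\})\,e^{-S_j}\le M_0.$$

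**Lemma 6 (Long excursions).** *For a balanced law and a suitable $M_0$, we have $\mathbb P(\mathcal E_k)\ge ck^{-3/2}$ for all large $k$.*

*Proof.* If $S_k\ge0$, cyclically shifting the increments to start at a minimum makes all partial sums nonnegative. Hence

$$\mathbb P(\tau>k,S_k\le1)\ge\mathbb P(0\le S_k\le1)/k\ge ck^{-3/2}.$$

For $2\le j\le k/2$, the Markov property and (7) give

$$\mathbb P\big(\tau>k,\ S_k\le1,\ \min\{S_j,S_{k-j}\}\le3\log j\big)\le C(\log j)^3j^{-3/2}k^{-3/2}.$$

For a large fixed $J$, the sum over $j\ge J$ is at most half of the preceding lower bound. On the remaining event, the sum defining $\mathcal E_k$ is at most $M_0:=2\sum_{j<J}(1+j)+2\sum_{j\ge J}(1+j)j^{-3}$. ∎

**Lemma 7 (Adjusting a variance).** *For a balanced law, there is $v_*\ge2$ with the following property. For every $M>v_*$ and all sufficiently large $L$, there are $c,M'$ such that, for all $v_0\in[1,M]$ and Borel sets $I\subseteq[v_*,M]$,*

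$$\mathbb P\big(v_L\in I,\ \max_{i\le L}v_i\le M'\big)\ge c\,|I|.$$

*Proof.* By Assumption W and symmetry, $\log A$ has a density bounded below on $\pm[\gamma-\delta,\gamma+\delta]$ for some $\gamma>\delta>0$. We use only steps in these intervals, which bounds the maximum.

Take a step with $|\log A-\gamma|\le\delta/4$, followed by a step in the negative interval. From $v\ge v_*$, with $v_*$ large, this gives a density of at least $c/v$ on $[ve^{-\delta/2},ve^{\delta/2}]$.

A positive step increases $v$ by at least 1. Begin with $\lceil v_*\rceil$ or $\lceil v_*\rceil+1$ positive steps, matching the parity of $L$. They end in a fixed interval $[v_*,M_1]$ with $M_1\ge M$. Any sufficiently large number of the two-step moves, kept inside this interval, gives a density bounded below on all of it. ∎

**Two roots.** Put $M=e(v_*+3M_0+1)$, and fix $L$ such that Lemma 7 holds for $L$ and $2L-1$. Let $d$ be large. For integers $r\in[d/4,d/2]$ and $k\in[d/8,d/4]$, put $r'=r+k+2L-1$. With edge $i$ joining $i-1$ and $i$, mark the edges

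$$e_1=r-L+1,\qquad e_2=r+L,\qquad e_3=r'-L+1=e_2+k,\qquad e_4=r'+L.$$

These are the $L$-th edges on either side of $r$ and of $r'$. Call $e_2,\dots,e_3$ the *bulk*, and reindex it by $0,\dots,k$. Call the edges up to $e_1$ and from $e_4$ onward *outer*. Fewer than $4L$ edges remain, and we call them *buffers*.

Define a measure $\mathsf m$ of mass $\mathbb P(\mathcal E_k)$ on the following independent objects:

- The values $v_{e_1},v_{e_4}$ are uniform on $[v_*,v_*+1]$ and are continued outward by the recursion.
- A number $z$ is uniform on $[v_*+M_0,v_*+M_0+1]$.
- The walk $(S_j)_{j\le k}$ has its usual law restricted to $\mathcal E_k$.

Define forward and backward bulk values by

$$v_i=e^{S_i}\Big(z+\sum_{j=1}^ie^{-S_j}\Big),\qquad v'_i=e^{S_i}\Big(z'+\sum_{j=i}^{k-1}e^{-S_j}\Big),\tag{15}$$

where $z'$ is chosen so that $v_h=v'_h$ at $h=\lfloor k/2\rfloor$. Then $|z-z'|\le M_0$. Both brackets in (15), and the four values $v_0,v_k,v'_0,v'_k$, lie in $[v_*,M]$.

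The forward values follow the recursion with multipliers $A_i=e^{S_i-S_{i-1}}$. Apply Lemma 7 from $r$ to $e_1$, from $r$ to $e_2$, and from $e_3$ to $e_4$. It shows that the law of all edge values under root $r$ dominates $c$ times a measure in which the outer and forward bulk values are distributed according to $\mathsf m$, and all buffers lie in $[1,M']$.

The backward values satisfy $v'_{i-1}=1+A_i^{-1}v'_i$, and $A_i^{-1}$ has the law of $A$. Given $S$, the input $v'_k=e^{S_k}z'$ is uniform on a subinterval of $[v_*,M]$ of length at least 1. Apply Lemma 7 from $r'$ to $e_4$, from $r'$ to $e_3$, and from $e_2$ to $e_1$. This gives the same domination under root $r'$, with the backward bulk values.

**The two data distributions overlap.** The brackets in (15) agree at $h$. At $i$, they differ by at most $2\sum e^{-S_j}$, summed over $j$ between $i$ and $h$ inclusive. Summing over $i$ and using $\mathcal E_k$ gives

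$$\sum_{i=0}^k|v'_i/v_i-1|\le2M_0.$$

Give the edges the same signs in both models. In the bulk, $v_i,v'_i\ge2$, so $|\rho_i-\rho'_i|\le|1/v_i-1/v'_i|$. Also $v'_i/v_i\ge2/M$. Each bulk term of (9) is therefore at most $C(v'_i/v_i-1)^2$. The buffer terms are bounded, and the outer terms vanish. The divergence for $n$ samples is at most $Cn$.

Let $\mathsf D_{r,r'}$ and $\mathsf D'_{r,r'}$ be the measures on data generated by the two dominated measures. By concavity of the overlap and Lemma 6, their minimum $\mathsf Q_{r,r'}$ has mass at least $ce^{-Cn}k^{-3/2}$.

**Summing over pairs.** For fixed $r$, all the events $\mathcal E_k$ concern the same walk, built from the weights to the right of $e_2$. At most $eM_0$ of them occur together. Indeed, each contributes $e^{-S_k}\ge e^{-1}$ to the sum that the largest such $k$ bounds by $M_0$.

For fixed $r'$, the common walk is $\hat S_j=S_{k-j}-S_k$, built from the weights to the left of $e_3$. On $\mathcal E_k$, it satisfies $\hat S_k\le0$ and $\sum_{j\le k}e^{-\hat S_j}\le eM_0$, so the same bound holds. Writing $\mathbb P_r$ for the law of the data, we obtain

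$$\sum_{r'}\mathsf D_{r,r'}\le eM_0\,\mathbb P_r,\qquad\sum_r\mathsf D'_{r,r'}\le eM_0\,\mathbb P_{r'}.$$

The losses of any orientation against $r$ and $r'$ sum to at least $k$. Integrating against $\mathsf Q_{r,r'}$ and summing over pairs gives

$$2eM_0\sum_u\mathbb E_u[\text{loss}]\ge ce^{-Cn}\sum_{r,k}k^{-1/2}\ge ce^{-Cn}d^{3/2}.$$

Some root $u$ therefore has risk $\Omega(\sqrt d)$. This completes the proof of Theorem 4. ∎

### A.7 Logarithmic Lower Bound on Trees

Join $\Delta=\lfloor(d-1)/k\rfloor$ paths of length $k$ at a common center. Place the root at the tip of a uniformly random path $J$. Reveal the variable $O$ consisting of the center's unstandardized variance and its $n$ standardized samples. It is independent of $J$, and those samples are independent of the weights.

Given $O$ and $J$, the data on different paths are independent. Path $J$ has some law $Q'_O$, and every other path has a common law $Q_O$. Comparing with $Q_O^{\otimes\Delta}$ gives

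$$I(J;\text{data},O)\le\mathbb E\,\mathrm{KL}(Q'_O\,\|\,Q_O).$$

We bound this by convexity and (9), applying the chain rule outward from the center. Each edge contributes at most $\frac12\mathbb E[v_e+5v'_e]$ per sample. Since $\mathbb Ew^2<1$, every expected variance is at most $1/(1-\mathbb Ew^2)$. The mutual information is thus at most $Cnk$.

Take $k=\lfloor(c/n)\log d\rfloor$ with $c$ small. For large $d$, Fano's inequality shows that every guess of $J$ fails with probability at least $\frac12$. The candidate DAGs differ pairwise in $2k$ edges, so an orientation with fewer than $k$ errors determines $J$. The risk is therefore at least $k/2$. This completes the proof of Theorem 5. ∎
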